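\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\W}{\mathcal W}
\newcommand{\Loss}{\mathrm{Loss}}

\begin{document}
\title{Social Learning on Every Issue:\\ Optimal and Near-Optimal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian agents with binary signals of fixed precision decide $K$ issues, each in its own order, and observe their earlier neighbors in one undirected graph. How large must society be for some graph to keep the expected share of mistakes below a small $\eps$, on every issue and in every equilibrium? For uniformly random orders that are hidden from the agents, the answer is $\Theta(\eps^{-1}\log(1/\eps))$, and it is attained with the optimal degree $\Theta(1/\eps)$. For the worst $K$ deterministic orders, it is $\Theta(\eps^{-1}\log(K/\eps))$. For arbitrary distributions over orders, one more factor of $\log(1/\eps)$ suffices.
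\end{abstract}

\section{Introduction}

A social network changes slowly, while the decisions that rely on it come and go. The friend who was first to buy an electric car may be last to choose a pension fund. A good network must therefore work under many orders of decision. Under each of them it should let some agents act independently, so that no cascade starts on thin evidence, and then quickly pass what they reveal to everyone else.

Bahar, Arieli, Smorodinsky and Tennenholtz \cite{BAST} showed that such networks exist. Their celebrities graph, an unbalanced complete bipartite graph, keeps the expected share of mistakes below $\eps$ under a hidden uniform order. The population threshold they state has order $\eps^{-2}\log(1/\eps)$. Their theorem for arbitrary distributions over orders bounds a weighted average over the issues.

We ask how small the population can be, how sparse the network can be, and whether each issue can be protected separately.

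\subsection{Our contributions}

Fix the signal precision and let $N$ be the number of agents. Our upper bounds hold in every equilibrium, with the graph commonly known.
\begin{itemize}
\item Under the hidden uniform order, the best graph makes $\Theta(\log N)$ expected mistakes. A population of order $\eps^{-1}\log(1/\eps)$ and degrees of order $1/\eps$ suffice together, and neither can be reduced.
\item For any $K$ distributions over orders, a population of order $\eps^{-1}\log(1/\eps)\log(K/\eps)$ suffices for one graph to be efficient on each of them.
\item For the worst $K$ deterministic orders, the best graph makes $\Theta(\min\{N,\log(KN)\})$ expected mistakes on its worst issue.
\end{itemize}
By the third result, the second is optimal up to a factor of $\log(1/\eps)$. We do not know whether that factor is needed.

\subsection{Average-issue and every-issue learning}

With an averaged objective, many issues reduce to one \cite{BAST}, and a graph may be efficient while failing on some issues altogether. Once each issue must be served, their number matters. For fixed small $\eps$, our results show that the largest $K$ for which any $K$ issues can be served by one network is $e^{\Theta(N)}$.

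\subsection{Related literature}

The herding model is due to \cite{Ban,BHW}. Agents who decide in isolation, or guinea pigs, are studied in \cite{Sgroi}.

After \cite{BAST}, the closest work is that of Arieli, Sandomirskiy and Smorodinsky \cite{ASS}. Under a hidden uniform order, they obtain error $O(d^{-1/2})$ in state-symmetric equilibria on $d$-regular graphs whose girth is a large multiple of $d$. Such graphs are at least exponentially large in $d$. We obtain error $O(1/d)$ with $O(d\log d)$ agents. Lemma \ref{lem:indep} adapts their method of counting time-decreasing paths.

Wan, Xia, Li and Moscibroda \cite{WXLM} show that agents who are \emph{assumed} to follow the majority make $O(\log N)$ mistakes on a random graph of density $\Theta(1/\log N)$. They also give a logarithmic lower bound for all graphs and decision rules. We borrow their choice of density. Their upper bound does not carry over to Bayesian agents, who may trust one neighbor more than all the others together.

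Lu, Chong, Lu and Gao \cite{LCLG} and Guo, Xiong and Gao \cite{GXG} study asymptotic learning when agents know the realized order. The former show that bounded average degree prevents learning under a uniform order. The latter make a clique learn by attaching guinea pigs to some of its members, an idea related to the graph of Section \ref{sec:arb}. Sugano \cite{Sug} obtains asymptotic learning on an infinite network with one known order. The last step in our proof of Theorem \ref{thm:lower}(c) resembles the unanimity argument in his Proposition 2.

\section{Model}

There are $N\ge2$ agents, located at the vertices of an undirected graph $G$. We write $\Gamma(v)$ for the neighbors of $v$, and $\Gamma[v]=\Gamma(v)\cup\{v\}$. There are $K$ independent issues, whose arrival orders have distributions $\mu_1,\dots,\mu_K$. The graph and the distributions are common knowledge.

Each issue is a separate game. A state $\theta\in\{0,1\}$ is drawn uniformly. Conditional on it, the agents receive independent binary signals, each equal to $\theta$ with probability $p=\frac12+\delta$, where $0<\delta<\frac12$. The order is independent of the state and the signals.

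On arrival, agent $v$ sees her signal, the set $S_v$ of her earlier neighbors, and their actions. She is told nothing else about the realized order, not even her own position. She chooses $a_v\in\{0,1\}$ to maximize the probability that $a_v=\theta$. We call her \emph{wrong} if $a_v\ne\theta$, and we call $|S_v|$ her \emph{count}.

Equilibria may be mixed. They include any in which indifferent agents follow their signals, which is the convention of \cite{BAST}.

\begin{definition}
Let $\Loss(G,\mu)$ be the supremum, over Bayesian equilibria, of the expected number of wrong agents when the order has distribution $\mu$. The graph is \emph{strongly $\eps$-efficient} if $\Loss(G,\mu_i)<\eps N$ for every $i\le K$.
\end{definition}

Conditioning on the state at most doubles the loss. A strongly $\eps/2$-efficient graph is therefore $\eps$-efficient in the sense of \cite{BAST}, for all weights on the issues at once.

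\section{Results}

Throughout, $0<\eps<\frac12$. We begin with the regime of the main theorem of \cite{BAST}.

\begin{theorem}\label{thm:unif}
Suppose every issue has the uniform arrival order. There is $C=C(\delta)$ such that for every $N\ge C\eps^{-1}\ln(1/\eps)$, some bipartite graph on $N$ agents with maximum degree at most $C/\eps$ is strongly $\eps$-efficient.
\end{theorem}

The second regime places no restriction on the distributions.

\begin{theorem}\label{thm:arb}
There is an absolute constant $C$ with the following property. If
\[
N\ge \frac{C}{\delta^2\eps}\,\ln\frac1{\delta\eps}\,\ln\frac K{\delta\eps},
\]
then there is a random graph, whose law depends only on $N,\eps,\delta$, that for any $\mu_1,\dots,\mu_K$ is strongly $\eps$-efficient with probability at least $1-\eps$. This remains true if agents receive any additional information about the order.
\end{theorem}

In the third regime one logarithm can be removed.

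\begin{theorem}\label{thm:det}
There is $C=C(\delta)$ such that for every $N\ge C\eps^{-1}\ln(K/\eps)$ and any $K$ deterministic orders, some graph is strongly $\eps$-efficient.
\end{theorem}

The last theorem gives the converse bounds. Parts (a) and (b) are essentially in \cite{WXLM} and \cite{LCLG}, respectively. Our contribution is part (c).

\begin{theorem}\label{thm:lower}
There is $c=c(\delta)>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For every graph, distribution over orders and strategy profile, the expected number of wrong agents is at least $c\ln N$.
\item[(b)] Under the uniform order, this number is at least $(1-p)N/(\bar d+1)$, where $\bar d$ is the average degree.
\item[(c)] For all $N$ and $K$ there are $K$ deterministic orders such that every graph has at least $c\min\{N,\ln K\}$ expected wrong agents under one of them, in the equilibrium where indifferent agents follow their signals.
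\end{enumerate}
\end{theorem}

For small $\eps$, the population and degree bounds in Theorems \ref{thm:unif} and \ref{thm:det} are thus optimal up to factors depending on $\delta$.

\medskip\noindent\textbf{Intuition for the proofs.}
Under a hidden uniform order, any neighbor might have been a guinea pig, so nobody deserves too much trust. We use this to show that every equilibrium follows overwhelming majorities. For bounded counts, this is because the observed actions are nearly independent (Lemmas \ref{lem:indep} and \ref{lem:base}). For larger counts we use induction. If agents with counts below $k$ follow such majorities, then early mistakes die out (Lemma \ref{lem:exp}). This in turn makes following strictly optimal at count $k$ (Lemma \ref{lem:step}).

For Theorem \ref{thm:arb} we split the celebrities into clubs, each with its own commoners. The first celebrity of a club knows that its commoners have so far acted in isolation. Other celebrities can recognize her for as long as she is the only one from her club. Neither inference depends on beliefs about the order.

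\section{Detailed proofs}

\subsection{Auxiliary results}

Write $P_\theta$ for probability conditional on the state, and $r=p/(1-p)$. We use the Chernoff, Hoeffding and Azuma inequalities freely. A \emph{guinea pig} is an agent with count zero, and she follows her signal in every equilibrium. We say that a majority vote \emph{fails} if at least half of the voters are wrong.

\begin{lemma}\label{lem:dev}
In equilibrium, if the event $\mathcal E$ and the guess $b$ are determined by the information of $v$, then $P(a_v\ne\theta,\mathcal E)\le P(b\ne\theta,\mathcal E)$. Moreover, given the order, the majority of any fixed set of at least $\ell$ guinea pigs fails with probability at most $e^{-2\delta^2\ell}$.
\end{lemma}

\begin{proof}
Agent $v$ could switch to $b$ on $\mathcal E$ without changing what she observes. The second claim is Hoeffding's inequality.
\end{proof}

\subsection{Issues with a uniform order}

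Set
\[
\eta=\tfrac1{400},\qquad \bar k=\lceil A\ln N\rceil,\qquad n=B\bar k,\qquad q=2/n,\qquad d=N/n .
\]
Here $A$ is a large absolute constant. We will choose a large integer $t_0=t_0(\delta)$, then a large integer $B=B(\delta)$, and finally take $N$ large. All $o(1)$ terms refer to $N\to\infty$ and are uniform over agents and equilibria.

Generate the order by independent arrival times $\tau_v$, uniform on $[0,d]$. Mixed strategies are implemented by independent private random variables.

\begin{lemma}\label{lem:graph}
For large $N$ there is a bipartite graph, with sides of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, that has the following properties.
\begin{enumerate}
\item[(G1)] All degrees are $(1+o(1))d$, and any two vertices have $o(d)$ common neighbors.
\item[(G2)] Fix a side and sets $D_1,\dots,D_4$ of at most $\ln^3N$ vertices each. For $x$ uniform in that side, the law of $(|\Gamma(x)\cap D_i|)_{i\le4}$ is within total variation distance $N^{-1/3}$ of its law for a \emph{fresh} vertex, one joined to each vertex of the other side independently with probability $q$.
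\end{enumerate}
\end{lemma}

\begin{proof}
Include each edge between the sides independently with probability $q$. Chernoff's inequality gives (G1) with probability $1-o(1)$.

The neighborhoods of the vertices of one side are independent. So the frequency of a given vector in (G2) deviates from its mean by more than $N^{-0.4}$ with probability $e^{-\Omega(N^{0.2})}$. There are $e^{O(\ln^4N)}$ choices of sets and $O(\ln^{12}N)$ vectors, and a union bound gives (G2).
\end{proof}

Fix this graph and any equilibrium. Our goal is the following property.
\begin{quote}
$F(k)$: whenever an agent observes exactly $k$ actions, all but at most $k^{3/4}$ of which equal $a$, she chooses $a$.
\end{quote}
Let $\pi_u^\theta(t)=P_\theta(a_u=1\mid\tau_u\le t)$.

\begin{lemma}\label{lem:indep}
Fix $k$ and $\bar t$. Let $S\subseteq\Gamma(v)$ have size $k$, and let $0<t\le\bar t$. Conditional on $\theta$, $\tau_v=t$ and $S_v=S$, the law of $(a_u)_{u\in S}$ is within total variation distance $o(1)$ of the product $Q^t_\theta$ of Bernoulli laws with means $\pi_u^\theta(t)$. This is uniform in $v,S,t$.
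\end{lemma}

\begin{proof}
The \emph{ancestry} of $u$ is the set $A_u\ni u$ of agents reachable from $u$ along paths with decreasing times, together with these times. Given $\theta$, it determines the law of $a_u$, and disjoint ancestries give independent actions.

Take one independent copy of the game for each $u\in S$, conditioned only on $\tau_u\le t$. Call a tuple of ancestries \emph{separated} if the sets $A_u$ are disjoint, no edge joins two of them, and $A_u\cap\Gamma[v]=\{u\}$ for all $u$. Let $T_u(y)$ be the latest time of a neighbor of $y$ in $A_u$, or zero if there is none. In the copy for $u$, a feasible ancestry has density
\[
t^{-1}d^{1-|A_u|}\prod_{y\notin A_u}\bigl(1-T_u(y)/d\bigr).
\]
In the actual conditioned game, a separated tuple has density
\[
t^{-k}d^{\,k-\sum_u|A_u|}\prod_{y\notin\Gamma[v]\cup\bigcup_uA_u}\bigl(1-\max_uT_u(y)/d\bigr).
\]
This is at least the product of the individual densities. It therefore suffices to show that the independent ancestries are separated with probability $1-o(1)$.

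A given path of length $j$ from $u$ is decreasing with probability at most $(t/d)^j/j!$. Hence $E|A_u|\le e^{2t}$. Fix $y\ne u$. If $A_u\setminus\{u\}$ meets $\Gamma[y]$, then some decreasing path from $u$, of length $j\ge1$, ends in $\Gamma[y]$ and has penultimate vertex other than $y$. By (G1) there are at most $(2d)^{j-1}o(d)$ candidates of length $j$. Summing over $j$, this event has probability $o(1)$.

Apply this with $y=v$, and with each $y\ne u$ in the other ancestries. Since $S$ spans no edge, these cases cover all failures of separation.
\end{proof}

\begin{lemma}\label{lem:base}
There are $k_0$ and $C_0$, depending only on $\delta$, such that for every fixed $J$ and large $N$:
\begin{enumerate}
\item[(a)] $F(k)$ holds for $k_0\le k\le J$;
\item[(b)] in each state, the expected number of wrong agents with count at most $J$ is at most $C_0n$.
\end{enumerate}
\end{lemma}

\begin{proof}
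The count of $u$ is uniform on $\{0,\dots,\deg u\}$. Apply Lemma \ref{lem:dev} to her signal and the event $|S_u|\le(1+\delta/2)t$. Given $\tau_u\le t$, this event fails with probability $e^{-\Omega(\delta^2t)}$. Hence
\[
P(a_u\ne\theta\mid\tau_u\le t)\le(1+o(1))(1-p)(1+\delta/2+1/t)+e^{-\Omega(\delta^2t)} .
\]
For $t\ge t_*=t_*(\delta)\ge1$ this is at most $(1-\delta)/2$, which means that
\begin{equation}\label{eq:gap}
\pi_u^1(t)-\pi_u^0(t)\ge\delta .
\end{equation}
Given $\tau_u\le t$, with probability $(e^{-1}+o(1))/t$ agent $u$ arrives by time $1$ and none of her neighbors does. She then follows her signal, so
\begin{equation}\label{eq:floor}
\min\{\pi_u^\theta(t),\,1-\pi_u^\theta(t)\}\ge(1-p)/(3t).
\end{equation}
Finally, given $S_v=S$ with $|S|=k$ fixed, the law of $\tau_v$ converges in total variation to the law $\gamma$ with density $t^ke^{-t}/k!$.

(a) Let $\mathbf a$ be a pattern on $S$ with $w\le k^{3/4}$ zeros. The opposite case is symmetric. For $t\in I=[t_*,k^2]$ and large $k$, inequalities \eqref{eq:gap} and \eqref{eq:floor} give
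\[
\frac{Q^t_1(\mathbf a)}{Q^t_0(\mathbf a)}\ge(1+\delta)^{k-w}\Bigl(\frac{1-p}{3k^2}\Bigr)^w\ge4r,
\qquad Q_1^t(\mathbf a)\ge(\delta/2)^k .
\]
Also $\gamma(I^c)\le t_*^{k+1}/(k+1)!+2^{k+1}e^{-k^2/2}$, which decays faster than any exponential. So for $k\ge k_0(\delta)$,
\[
z:=\int_IQ_1^t(\mathbf a)\,d\gamma(t)\ge\tfrac12(\delta/2)^k\ge4r\gamma(I^c).
\]
By Lemma \ref{lem:indep}, the pattern has conditional probability at least $z-o(1)$ in state $1$, and at most $z/(2r)+o(1)$ in state $0$. The likelihood ratio exceeds $r$, so $v$ chooses $1$ whatever her signal is.

(b) For $k\ge t_*$, agent $v$ can compare $\sum_{u\in S}a_u$ with $\frac12\sum_{u\in S}(\pi_u^0(k)+\pi_u^1(k))$. By definition, $|\pi_u^\theta(t)-\pi_u^\theta(k)|\le|t-k|/k$. If $|t-k|\le\delta k/4$, then by \eqref{eq:gap} the $Q_\theta^t$-mean of the sum is on the correct side of the threshold by at least $\delta k/4$.

Hoeffding's inequality, the concentration of $\gamma$ and Lemma \ref{lem:dev} now give $P(a_v\ne\theta\mid S_v=S)\le Ce^{-ck}$ for all $k\le J$ and large $N$, where $C,c>0$ depend only on $\delta$. Each count has probability $(1+o(1))/d$. Summing over $k$ and $v$, and doubling to condition on the state, proves (b).
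\end{proof}

Put $m=t_0n$. A \emph{labeling rule} gives each arriving agent $x$ a label in $\{0,1\}$. The label is a function of $x$, an independent private random variable, the set $S_x$, and the labels on $S_x$. Given $\theta$, being wrong is such a label.

\begin{lemma}\label{lem:conc}
For any labeling rule, the sum $X$ of the first $2m$ labels satisfies $P(X>EX+n)\le e^{-cn}$, where $c>0$ depends only on $t_0$.
\end{lemma}

\begin{proof}
Reveal the arrivals and their private variables one at a time. Consider two outcomes of one step, with arriving agents $x$ and $x'$, possibly equal. Couple the continuations by exchanging $x$ and $x'$.

Except with probability $4m/N$, neither agent occurs later among the first $2m$ arrivals. Labels can then differ only on the set that starts as $\{x,x'\}$ and absorbs each later arrival adjacent to it. The next arrival is adjacent to a given vertex with conditional probability at most $3/n$. So this set has expected size at most $2(1+3/n)^{2m}\le2e^{6t_0}$.

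The Doob martingale of $X$ thus has increments at most $2e^{6t_0}+8m^2/N\le3e^{6t_0}$. Azuma's inequality completes the proof.
\end{proof}

To study an agent's inference we need to condition on her neighborhood. An \emph{experiment} specifies a set $R=\Gamma[v]$, a set $S\subseteq\Gamma(v)$ with $|S|\le\bar k$, and times and signals for $S$. The members of $R\setminus S$ never arrive. Agents outside $R$ are \emph{free}, and draw their times and signals as usual. Everyone uses her equilibrium strategy. We also allow $R=S=\emptyset$, which is the actual game.

\begin{lemma}\label{lem:exp}
For suitable $t_0$, $B$ and $C_1$, depending only on $\delta$, the following holds for large $N$. Let $2t_0\le k\le\bar k$, and assume $F(j)$ for $k_0\le j<k$. In any experiment, let $\W$ be the set of wrong free agents who arrive by time $(1-\eta)k$. Then $P_\theta(|\W|>C_1n)\le e^{-\bar k}$. Moreover, for every $y$ and every fixed set $T$ with $1\le|T|\le\sqrt{\bar k}$,
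\[
P_\theta\Bigl(\sum_{u\in T}|\Gamma(u)\cap\W|\ge y\Bigr)\le e^{C_1|T|-y}+e^{-\bar k}.
\]
\end{lemma}

\begin{proof}
Call an event \emph{negligible} if its probability is at most $e^{-cn}$ for large $N$, with $c>0$ independent of $B$. We discard a bounded number of such events. Their total probability is at most $e^{-\bar k}$ once $B$ is large. Let $x_1,x_2,\dots$ be the free agents in order of arrival.

\emph{Step 1: the first $m$ free agents.}
In the actual game, each of the first $2m$ arrivals has expected count at most $6t_0$. In expectation, at most $12n$ of them have count above $t_0^2$. By Lemma \ref{lem:base}(b) with $J=t_0^2$ and Lemma \ref{lem:conc}, at most $(C_0+13)n$ of these $2m$ agents are wrong, outside a negligible event.

Couple the game and the experiment by giving each free agent the same time, signal and private variable in both. In the game, \emph{mark} an agent if she belongs to $R$, has a neighbor in $S$, or observes a marked agent. By induction on arrivals, unmarked agents act identically in the two processes.

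The first two conditions cover at most $2d(\bar k+1)\le4N/B$ vertices. So the expected number $z_i$ of marks among the first $i$ arrivals satisfies $z_{i+1}\le(1+3/n)z_i+4/B$. Hence $z_{2m}\le8me^{6t_0}/B\le n$ for large $B$.

By Lemma \ref{lem:conc}, outside a negligible event at most $2n\le m$ of the first $2m$ arrivals are marked. These arrivals then include $x_1,\dots,x_m$. Thus at most $(C_0+15)n$ of $x_1,\dots,x_m$ are wrong in the experiment.

\emph{Step 2: later free agents.}
Outside a negligible event, at most $H=\lfloor(1-\eta/2)kn\rfloor$ free agents arrive by time $(1-\eta)k$. Condition on the sorted times of the free agents and on the private variables of $S$. Given the past, $x_i$ is then uniform on a set of at least $N/2$ vertices.

For $m<i\le H$, put $t=i/n$ and $X_i=\{x_1,\dots,x_{i-1}\}$. Let $W_i$ be the set of wrong members of $X_i$. Call step $i$ \emph{regular} if $|W_i|\le(C_0+16)n$ and each side contains between $(1-\eta/4)i/2$ and $(1+\eta/4)i/2$ members of $X_i$. Since $|R|=o(N)$, Hoeffding's inequality for sampling without replacement shows that the balance condition holds for all these $i$ outside a negligible event.

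Call a vertex \emph{exposed} at step $i$ if it has
\begin{itemize}
\item fewer than $t/2$ neighbors in $X_i$, or
\item at least $k$ neighbors in $X_i\cup S$, or
\item more than $(t/2)^{3/4}$ neighbors in $W_i\cup S$.
\end{itemize}
Take $t_0\ge2k_0$. If $x_i$ is not exposed, then her count $j$ lies in $[k_0,k)$ and she observes at most $j^{3/4}$ mistakes. By $F(j)$ she is right.

For a fresh vertex at a regular step, the three numbers of neighbors are binomial. Their means are at least $(1-\eta/4)t$, at most $(1-\eta/4)k+2$, and at most $2C_0+34$, respectively. We have $t_0\le t\le k$, and $C_0$ does not depend on $t_0$. So for large $t_0$, Chernoff's inequality shows that a fresh vertex is exposed with probability at most $t^{-4}$. The same bound holds conditional on the presence of any one edge.

Let $I_i$ indicate that step $i$ is regular and $x_i$ is exposed. All sets involved have size $O(\ln^2N)$, so (G2) gives
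\[
E[I_i\mid\text{past}]\le2(i/n)^{-4}+2N^{-1/3}.
\]
These bounds sum to at most $n/10$. Therefore
\[
P\Bigl(\sum_{m<i\le H}I_i>n\Bigr)\le e^{(e-1)n/10-n},
\]
which is negligible. Put $I_i=1$ for $i\le m$. Outside the discarded events, induction on $i$ shows that all steps are regular, and that every wrong $x_i$ with $i\le H$ has $I_i=1$. With Step 1, this gives $|\W|\le(C_0+16)n$.

\emph{Step 3: mistakes adjacent to $T$.}
Let $\xi_i=|\Gamma(x_i)\cap T|$, and define $\xi$ likewise for a fresh vertex $x$. For any event $\mathcal E$, the inequality $e^\xi-1\le\xi e^\xi$ and Cauchy--Schwarz give
\[
E[(e^\xi-1)1_{\mathcal E}]\le q\sum_uE[e^\xi1_{\mathcal E}\mid x\sim u]
\le3q\sum_uP(\mathcal E\mid x\sim u)^{1/2}.
\]
Here $u$ ranges over the members of $T$ on the side opposite to $x$. We used $E[e^{2\xi}\mid x\sim u]\le e^{2+7q|T|}\le9$.

By (G2), up to an additive error of $2e^{|T|}N^{-1/3}$, the quantity $E[e^{I_i\xi_i}-1\mid\text{past}]$ is at most $6q|T|$ for $i\le m$, and at most $6q|T|(i/n)^{-2}$ for $i>m$. The errors sum to $o(1)$, because $e^{|T|}=N^{o(1)}$. Thus
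\[
E\exp\Bigl(\sum_{i\le H}I_i\xi_i\Bigr)\le e^{(12t_0+13)|T|}.
\]
Outside the discarded events, $\sum_{u\in T}|\Gamma(u)\cap\W|\le\sum_{i\le H}I_i\xi_i$. Markov's inequality finishes the proof, with $C_1=\max\{C_0+16,12t_0+13\}$.
\end{proof}

\begin{lemma}\label{lem:step}
For large $N$, property $F(k)$ holds for all $k_0\le k\le\bar k$.
\end{lemma}

\begin{proof}
We use induction on $k$. By Lemma \ref{lem:base}(a), we may assume that $k$ exceeds any given constant depending on $\delta$. Fix $v$, a set $S\subseteq\Gamma(v)$ of size $k$, and a set $D\subset S$ of size $w\le k^{3/4}$. We show that in each state
\begin{align}
P_\theta(\text{all of $S\setminus D$ are wrong}\mid S_v=S)&\le e^{-k/40},\label{eq:up}\\
P_\theta(\text{the wrong members of $S$ are exactly $D$}\mid S_v=S)&\ge\tfrac12e^{-k/100}.\label{eq:low}
\end{align}
The pattern with dissenters $D$ then has likelihood ratio above $r$ in favor of the majority, which proves $F(k)$.

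Given $S_v=S$ and the times and signals on $\Gamma[v]$, the actions on $S$ have the same law as in the corresponding experiment. Since the graph is bipartite, each $u\in S$ observes only free agents. Her count is binomial with mean $(1+o(1))\tau_u$.

\emph{Proof of \eqref{eq:up}.}
The unordered set of times on $\Gamma[v]$ is independent of the event $S_v=S$. Except with probability $2e^{-k/33}$, at most $k$ of these times precede $k/2$, and at least $k/8$ lie in $[k/4,k/2]$. All times before $k/2$ then belong to members of $S$. Fix such times, and choose a set $T\subseteq S\setminus D$ of $\lfloor\sqrt k\rfloor$ agents who arrive in $[k/4,k/2]$.

Except with probability $2\sqrt k\,e^{-k/33}$, all counts in $T$ lie in $[k/8,k)$. By the induction hypothesis, each wrong member of $T$ then has more than $(k/8)^{3/4}$ neighbors in $\W$. By Lemma \ref{lem:exp}, all members of $T$ have this many with probability at most
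\[
\exp\bigl(|T|(C_1-(k/8)^{3/4})\bigr)+e^{-\bar k}\le2e^{-k}.
\]
Adding the three bounds gives \eqref{eq:up}.

\emph{Proof of \eqref{eq:low}.}
Let $\mathcal E$ be the event that the members of $D$ arrive by time $k^{-2}$ with wrong signals, and the other members of $S$ arrive in $[\eta k,(1-\eta)k]$. Given $S_v=S$, we have $|\tau_v-k|\le\eta k$ with probability at least $\frac12$. Given also $\tau_v$, the times on $S$ are independent and uniform on $[0,\tau_v]$. Hence
\[
P_\theta(\mathcal E\mid S_v=S)\ge\frac12\Bigl(\frac{1-2\eta}{1+\eta}\Bigr)^k\Bigl(\frac{1-p}{2k^3}\Bigr)^w\ge e^{-4\eta k}=e^{-k/100}.
\]
Fix times and signals in $\mathcal E$. Except with probability $2w/k^2$, all members of $D$ are guinea pigs, and so are wrong.

A member of $S\setminus D$ is right if her count lies in $[\eta k/2,k)$ and she has at most $(\eta k/2)^{3/4}$ neighbors in $\W$. By Chernoff's inequality and Lemma \ref{lem:exp} with $|T|=1$, these conditions fail with probability at most
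\[
e^{-\Omega(k)}+e^{C_1-(\eta k/2)^{3/4}}+e^{-k}.
\]
The total failure probability over $S$ is below $\frac12$ for large $k$. This proves \eqref{eq:low}.
\end{proof}

\begin{lemma}\label{lem:log}
For large $N$, the graph of Lemma \ref{lem:graph} has loss at most $C_1n+1$ under the uniform order.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:step}, Lemma \ref{lem:exp} applies to the actual game with $k=\bar k$. For large $A$, the following hold together with probability at least $1-N^{-30}$:
\begin{itemize}
\item $|\W|\le C_1n$, and every agent has at most $\bar k/20$ neighbors in $\W$;
\item for every agent and every $t\in[\bar k/4,d]$, between $0.99t$ and $1.01t$ of her neighbors arrive by time $t$.
\end{itemize}
The second item follows from Chernoff's inequality at integer times, with tolerance $0.005$. On this event, wrong agents with count below $\bar k/2$ belong to $\W$, and an agent with count $j\ge\bar k/2$ arrives in $[j/1.01,\,j/0.99]$.

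For real $k\ge\bar k/2$, let $Y(k)$ be the set of wrong agents with count in $[\bar k/2,k)$. On the event above, consider an agent with count in $[k,1.1k)$. She observes at least $0.98k$ agents who arrived before time $k/1.01$, and these have counts below $k$. If the majority of her observations fails, then at most $0.55k$ of them are right. She then has at least $0.98k-0.55k-\bar k/20\ge k/4$ neighbors in $Y(k)$.

Each member of $Y(k)$ has at most $1.01\cdot1.1k/0.99\le5k/4$ neighbors with count in $[k,1.1k)$. So the majority fails for at most $5|Y(k)|$ agents with such counts. Lemma \ref{lem:dev} gives
\[
E|Y(1.1k)|\le6E|Y(k)|+N^{-29}.
\]
We have $Y(\bar k/2)=\emptyset$, and at most $\ln N/\ln1.1$ iterations cover all counts. Since $\ln6/\ln1.1<19$, the expected number of wrong agents with count at least $\bar k/2$ is $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
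Let $N_0=\lceil C'\eps^{-1}\ln(1/\eps)\rceil$, with $C'=C'(\delta)$ large. Split the agents into groups with sizes in $[N_0,2N_0)$, and place the graph of Lemma \ref{lem:graph} on each group. An equilibrium restricts to an equilibrium of each group under the uniform order. By Lemma \ref{lem:log}, the expected share of wrong agents is $O_\delta(\ln N_0/N_0)$, which is below $\eps$ for large $C'$. The degrees are $O(N_0/\ln N_0)=O_\delta(1/\eps)$.
\end{proof}

\subsection{Arbitrary distributions}\label{sec:arb}

Let $\ell=\lceil C'\delta^{-2}\ln\frac1{\delta\eps}\rceil$ for a large absolute constant $C'$, and let $L=1000\ell$. In this subsection $m$ is the largest multiple of $4$ not exceeding $\eps N/(100L)$. By choosing $C$ in Theorem \ref{thm:arb} large, we can make $m$ exceed any absolute multiple of $\ln\frac K{\delta\eps}$. In particular, $100L/\eps\le N/m\le200L/\eps$.

\begin{definition}
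In the \emph{random clubs graph}, each agent independently joins one of $m$ clubs uniformly. Independently, she is a celebrity with probability $1/L$ and a commoner otherwise. All celebrities are adjacent to one another. A commoner is adjacent exactly to the celebrities of her club.
\end{definition}

Call an order \emph{good} for a realized graph if the following hold.
\begin{enumerate}
\item[(i)] There are at least $m$ celebrities. For each $m/4\le j<m$, at least $m/20$ clubs contain exactly one of the first $j$ celebrities.
\item[(ii)] At most $m/200$ clubs have a celebrity among their first $\ell$ members.
\item[(iii)] For all positive integers $h_1,\dots,h_m$ with sum at most $2m$, at most $40mL$ commoners are preceded by fewer than $h_g$ celebrities of their own club $g$.
\end{enumerate}

\begin{lemma}\label{lem:good}
A fixed order is good with probability at least $1-e^{-cm}$, for an absolute constant $c>0$.
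\end{lemma}

\begin{proof}
For (i), the number of celebrities is binomial with mean at least $200m$. Given who they are, the expected number of clubs containing exactly one of the first $j$ is $j(1-1/m)^{j-1}\ge m/(4e)$. One choice of club changes this number by at most $2$. Apply Azuma's inequality and a union bound over $j$.

Now condition on club membership. The events in (ii) are independent across clubs and have probability at most $1/1000$ each, so Chernoff's inequality applies.

In (iii) there are at most $4^m$ vectors. For each, the number of commoners in question is stochastically dominated by the number of failures before the $2m$-th success, in independent trials with success probability $1/L$. This exceeds $40mL$ with probability at most $P(\mathrm{Bin}(40mL,1/L)<2m)\le e^{-5m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arb}]
By Lemma \ref{lem:good} and Markov's inequality, with probability at least $1-\eps/2$ every $\mu_i$ gives mass at most $\beta=(2K/\eps)e^{-cm}$ to orders that are not good.

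The size $N_g$ of club $g$ is binomial with mean $N/m$. Hence
\[
E(N_g-2N/m)_+\le Ee^{(N_g-2N/m)/2}\le e^{-N/(3m)}\le\eps/2 .
\]
So with probability at least $1-\eps/2$,
\begin{equation}\label{eq:over}
\sum_g(N_g-2N/m)_+\le m .
\end{equation}
Fix a graph with both properties, an issue and an equilibrium.

\emph{Celebrities.}
Call a celebrity a \emph{pioneer} if she is the first celebrity of her club. Call a pioneer \emph{informed} if she observes at least $\ell$ commoners. A celebrity knows whether she is an informed pioneer, and in that case the commoners she observes are guinea pigs. By Lemma \ref{lem:dev}, the expected number of wrong informed pioneers is at most $me^{-2\delta^2\ell}$.

Every celebrity knows her rank among the celebrities. Let $e_j$ be the probability that the $j$-th is wrong. For $m/4\le j<m$, celebrity $j+1$ can follow the majority of those earlier celebrities who are so far the only celebrity of their club. All of them are pioneers. If the order is good and this vote fails, then at least $m/40-m/200=m/50$ informed pioneers are wrong. Therefore
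\[
e_{j+1}\le\rho:=\beta+50e^{-2\delta^2\ell}.
\]
For $j\ge m$, celebrity $j+1$ can follow the majority of all earlier celebrities. This fails only if at least $j/4$ of those with rank above $m/4$ are wrong. Writing $Z_j=\sum_{m/4<i\le j}e_i$, we get
\[
Z_{j+1}\le(1+4/j)Z_j\le(1+1/j)^4Z_j .
\]
So the expected number $Z$ of wrong celebrities with rank above $m/4$ is at most $m\rho(N/m)^4$.

\emph{Commoners.}
Compare each commoner's action with the majority of her observations. Let $b_g$ be the number of the first $m/4$ celebrities who belong to club $g$. For a commoner of this club, the majority is right if she observes at least $2b_g+1$ celebrities and the club has no wrong celebrity with rank above $m/4$.

By (iii), the first condition fails for at most $40mL+\beta N$ commoners in expectation. By \eqref{eq:over}, the second fails for at most $(2N/m)Z+m$.

The total expected number of wrong agents is thus at most
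\[
42mL+\beta N+3(N/m)Z\le N\bigl(0.42\eps+4\rho(200L/\eps)^4\bigr).
\]
Choosing $C'$ and then $C$ large makes $\rho\le\frac\eps8\bigl(\frac{\eps}{200L}\bigr)^4$, so the total is at most $0.92\eps N$. All the deviations used remain available if agents know more about the order.
\end{proof}

\subsection{Adversarial orders and lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a) and (b)]
(a) Condition on the order and all private randomization. Call an agent \emph{responsive} if, given the earlier actions, her action depends on her signal. She is then wrong with probability at least $1-p$. Let $z$ be the expected number of responsive agents in state $1$. The expected number of mistakes is at least $(1-p)z/2$.

By the chain rule, the relative entropy between the laws of the action history in states $1$ and $0$ is $2\delta z\ln r$. The Bretagnolle--Huber inequality \cite{BH} states that $P(\mathcal E)+Q(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. So each agent is wrong with probability at least $\frac14r^{-2\delta z}$. Either $z\ge\ln N/(4\delta\ln r)$, or at least $\sqrt N/4$ agents are wrong in expectation.

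(b) Agent $v$ is a guinea pig with probability $1/(\deg v+1)$. Sum over $v$ and use convexity.
\end{proof}

For part (c) we combine the halving argument from Ramsey theory with ball growing as in \cite{Awe}.

\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
Fix an even $b\ge4$, depending only on $\delta$, such that
\begin{equation}\label{eq:b}
\bigl(1-(2p(1-p))^{b/2}\bigr)\frac{p^2}{p^2+(1-p)^2}>p .
\end{equation}
For $M\le N$, consider all functions $h$ from the agents to the nonnegative integers that vanish outside $\{1,\dots,M\}$ and have sum at most $(3b+2)M$. Each defines an order: agents arrive by decreasing $h$, with ties broken by name. There are at most $2^{(3b+3)M}$ such orders.

We show that every graph has $\Omega_\delta(M)$ expected mistakes under one of them. Taking $M=\min\{N,\lfloor\log_2K/(3b+3)\rfloor\}$ then proves the claim. Part (a) covers the case $M=0$.

\emph{Constructing clusters.}
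Start with the subgraph induced on $\{1,\dots,M\}$, and repeat the following step until no vertex remains. Neighborhoods refer to the remaining graph. Let $v$ have the maximum degree $\Delta$. If $\Delta<2^{b+2}$, declare $\{v\}$ a cluster, set $h(v)=1$, and delete $\Gamma[v]$.

Otherwise, start from $\Gamma(v)$ and perform $b+1$ halving rounds. In each round, remove one vertex from the current set, and keep either its neighbors or its non-neighbors in the set, whichever are more numerous. The final set $Y_0$ has size at least $\Delta/2^{b+1}-1\ge\Delta/2^{b+2}$. Non-neighbors were kept at least twice, or neighbors at least $b$ times. This gives a \emph{seed} $U$ of one of two kinds:
\begin{enumerate}
\item[(1)] $U=\{u,u',v\}$, where $u,u'\in\Gamma(v)$ are adjacent neither to each other nor to $Y_0$;
\item[(2)] $U$ is a clique of size $b$, each member of which is adjacent to all of $Y_0$.
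\end{enumerate}
Obtain $Y_{i+1}$ from $Y_i$ by adding its neighbors outside $\Gamma[U]=\bigcup_{u\in U}\Gamma[u]$. Let $s$ be the first index with $|Y_{s+1}|\le2|Y_s|$. Declare $U\cup Y_s$ a cluster, and delete $\Gamma[U]\cup Y_{s+1}$. This removes the cluster and all its neighbors, and at most $b(\Delta+1)+2|Y_s|=O_\delta(|Y_s|)$ vertices in total.

Set $h=s+1-i$ on $Y_i\setminus Y_{i-1}$ for $0\le i\le s$, where $Y_{-1}=\emptyset$. Set $h=s+3$ on $U$, except that $h(v)=s+2$ in case (1). The sets $Y_0,\dots,Y_s$ at least double at each step. So the sum of $h$ over the cluster is at most
\[
\sum_{i\le s}|Y_i|+b(s+3)\le(3b+2)|Y_s| .
\]
Set $h=0$ outside the clusters. The resulting order belongs to our family. Clusters are mutually non-adjacent and precede all other agents, so each evolves in isolation.

\emph{Each cluster herds.}
Consider a cluster with a seed. In case (1), let $\mathcal E_a$ be the event that $v$ chooses $a$. She follows the majority of three signals, so $P_a(\mathcal E_a)=p^2(3-2p)>p$.

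In case (2), successive disjoint pairs in the clique reveal their signals until a pair agrees, and the rest of the clique then follows that pair. Let $\mathcal E_a$ be the event that some pair agrees and the first to do so chooses $a$. By \eqref{eq:b}, again $P_a(\mathcal E_a)>p$.

We claim that on $\mathcal E_a$ all of $Y_s$ choose $a$, and prove this for both values of $a$ by induction on arrivals. A member of $Y_0$ sees from the seed that $\mathcal E_a$ has occurred, with a likelihood ratio above $r$. Earlier members of $Y_0$ add no information on this event, so she chooses $a$.

Any other member of $Y_s$ observes a nonempty subset of $Y_s$ and nothing else. The event that this subset unanimously chooses $a$ contains $\mathcal E_a$ and is disjoint from $\mathcal E_{1-a}$. Its probability is therefore above $p$ in state $a$ and below $1-p$ in the other state. She too chooses $a$, which proves the claim.

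Consequently all of $Y_s$ are wrong with probability at least $(1-p)^2$. A singleton cluster is wrong with probability $1-p$. Each step thus contributes expected mistakes at least proportional to the number of vertices it deletes, and $M$ vertices are deleted in all.
\end{proof}

\section{Deterministic Arrival Orders}

When the order is deterministic, an agent knows which of her neighbors is best informed and can imitate that neighbor. It is then enough to supply, under each order, increasingly accurate agents at increasing positions.

\begin{proof}[Proof of Theorem \ref{thm:det}]
Let $n=\lceil C'\ln(KN)\rceil$, with $C'=C'(\delta)$ large. It suffices to find a graph with loss $O_\delta(n)$ under each order, since this is below $\eps N$ when $C$ is large. We may assume $n\le N$.

Put $x_j=\lceil j/\delta^2\rceil$. Give each agent an independent weight, equal to $24x_j$ with probability $\alpha2^{-j/2}$ for $j\ge1$, and equal to $1$ otherwise. Choose $\alpha=\alpha(\delta)>0$ so that the mean weight is at most $2$. An agent of weight $w$ \emph{selects} each other agent independently with probability $\min\{1,w/(12n)\}$. Two agents are adjacent if either selects the other.

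Fix one order. Each of the three steps below fails with probability $e^{-\Omega_\delta(n)}$.

First, the weights have exponential tails, so the first $n$ agents have total weight at most $3n$. The number of selections among them then has conditional mean at most $n/4$, and is at most $n/2$ by Chernoff's inequality. Hence they include a set $U$ of at least $n/2$ guinea pigs.

Second, let $V_j$ consist of the agents in positions $(2^{j-1}n,2^jn]$. When $2^jn\le N$, call a member of $V_j$ an \emph{expert} if she selects at least $x_j$ members of $U$. For such $j$ we have $x_j\le n/2$, provided $C'$ is large. An agent of weight $24x_j$ selects a binomial number of members of $U$, with mean at least the integer $x_j$. She is therefore an expert with probability at least $\frac12$. Given $U$, agents are experts independently. Chernoff's inequality and a union bound show that every such $V_j$ contains at least $\alpha2^{j/2}n/8$ experts.

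Third, condition on the weights and on all selections of the first $n$ agents by anyone. A member of $V_{j+1}$ selects no expert of $V_j$ with probability at most $\exp(-\alpha2^{j/2}/96)$. These events are independent, and their probabilities sum to at most
\[
\sum_{j\ge1}2^jn\exp(-\alpha2^{j/2}/96)=O_\delta(n).
\]
So they occur for only $O_\delta(n)$ agents.

Suppose all three steps succeed. By Lemma \ref{lem:dev}, in every equilibrium an expert of $V_j$ is wrong with probability at most $e^{-2j}$, and so is anyone who observes her. The loss is at most
\[
2n+O_\delta(n)+\sum_{j\ge1}2^jn\,e^{-2j}=O_\delta(n).
\]
For large $C'$ the total failure probability is below $1/K$. Some realization of the graph therefore works for all $K$ orders.
\end{proof}

\end{document}
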